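# Learning to Rank in Both Worlds under General Click Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learning to rank (OLTR) shows $m$ of $n$ items in each of $T$ rounds and learns from clicks. Chen, Zhao and Li (2022) handled stochastic and adversarial users simultaneously under the position-based model (PBM). They left open both such an algorithm for general click models and the adversarial theory of those models.

We give an efficient algorithm for a general class that contains PBM and the cascade model. Its regret is $O(\log T)$ against stochastic users. Against adversarial users it collects half the clicks of the best list, up to $O(m\sqrt{nT})$. Improving the ratio $1/2$ by a constant requires $(n/m)^{\Omega(m)}$ rounds.

We then determine the adversarial minimax regret of *every* click model for fixed $m$ and $n\,\mathrm{polylog}(n)\le T=o(n^2)$. It equals $(V+o(1))T$, where $V$ is given by a convex program that does not involve $n$ or $T$. One algorithm approaches this value without knowing the model, while keeping logarithmic stochastic regret on the general class. The value is zero exactly when expected clicks are additive over positions. For the cascade model it is $(1-1/m)^m$.

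## Introduction

A ranking system learns from clicks only through a click model, which says how users browse a list (Chuklin, Markov and de Rijke 2015). Early regret analyses fixed one model, usually the cascade model (Kveton et al. 2015) or PBM (Lagrée, Vernade and Cappé 2016). Since the right model is rarely known, later algorithms were designed for general classes of models (Zoghi et al. 2017; Lattimore et al. 2018).

These algorithms assume that preferences never change. A best-of-both-worlds (BOBW) algorithm keeps logarithmic regret in that case and remains safe against an adversary. Chen, Zhao and Li (2022) found one for PBM, where the reward is linear in the item–position pairs. They asked for efficient BOBW algorithms under general click models, and for a treatment of the adversarial setting there.

Beyond PBM, the click on one item depends on the items above it. An adversary can then hide a good combination of items that are individually unremarkable. The question therefore becomes which *fraction* of the best list's clicks can be guaranteed.

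Our first algorithm, `PrefixINF`, attains the optimal fraction $1/2$ on a general class, with logarithmic regret against the exact optimum in stochastic environments (Theorems 1, 2 and 4). It fills the list from the top with bandit learners. The difficulty is that exploration at one position disturbs all learners below it, and this effect could compound down the list. We give a private learner to any prefix that has occurred in a majority of rounds. The remaining rounds cost only the square root of their number, so a single self-bounding inequality controls the whole list.

A particular click model may allow a better fraction, and our second result finds it for every model. We define a family of planted instances and show that the hardest one determines the minimax regret. Its convex dual yields an algorithm, `ScoutRank`, that is optimal for all click models at once (Theorems 3 and 5). To first order, neither knowing the model nor extending the horizon from nearly $n$ to nearly $n^2$ helps the learner. Table 1 lists the main bounds.

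| | Stochastic | Adversarial | Model |
|---|---|---|---|
| Radlinski et al. (2008) | – | $R_{1-1/e}=O(m\sqrt{nT\log n})$ | cascade |
| Lattimore et al. (2018) | $O(\frac{mn}{\Delta}\log T)$ | – | general |
| Chen, Zhao and Li (2022) | $O(\frac{mn}{\Delta_\beta\Delta}\log T)$ | $R_1=\Theta(m\sqrt{nT})$ | PBM |
| Theorems 1, 2, 4 | $O(\frac{mn}{\chi_m^*\Delta}\log T)$ | $R_{1/2}=O(m\sqrt{nT})$; ratio optimal as $m\to\infty$ | regular |
| Theorems 3, 5 | $O(\log T)$ for regular users | minimax $R_\rho=(V_\rho\pm\varepsilon)T$ for $n\,\mathrm{polylog}(n)\le T=o(n^2)$ | every model |

*Table 1. $R_\rho$ is the regret against $\rho$ times the best list. $\Delta$ and $\Delta_\beta$ are the smallest attractiveness and position gaps, and $\chi^*_m$ is the examination probability at the end of the best list. Under PBM, $\chi_m^*\ge\Delta_\beta$.*

**Related Work.** Running one bandit per position is due to Radlinski, Kleinberg and Joachims (2008), who obtained ratio $1-1/e$ for adversarial cascades. That ratio is optimal for polynomial-time methods unless NP has efficient randomized algorithms (Feige 1998). Our lower bounds need no complexity assumption. Other approximate guarantees assume submodular rewards (Streeter, Golovin and Krause 2009; Niazadeh et al. 2021; Wan et al. 2023), whereas our rewards need not be submodular.

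Exact learning with interacting items can require about $n^m$ rounds (Simchowitz, Jamieson and Recht 2016; Chen, Han and Wang 2021). Like these works and Nemhauser and Wolsey (1978), our lower bounds hide a set of items. Foster et al. (2022) bound adversarial regret in general through a decision-estimation coefficient, which depends on $n$ and does not give the leading constant. Quinn (2026) converts a given linear certificate of an approximation ratio into a bandit algorithm. We show that certificates of a related kind exist for every model and cannot be beaten. This matching of algorithms with hard instances is in the spirit of Raghavendra (2008).

Our base learner is Tsallis-INF (Zimmert and Seldin 2021). Singling out a majority action appears in the BOBW reduction of Dann, Wei and Zimmert (2023), which concerns exact regret with a unique optimal action. Our adversarial benchmark is approximate, and the cascade model has at least $m!$ optimal lists. Lemma 3 is a smoothness inequality in the sense of Roughgarden (2015). Estimation by randomly timed experiments follows Awerbuch and Kleinberg (2004).

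## Setting

There are $m\ge2$ positions and $n>m$ items. A list $s=(s_1,\dots,s_m)$ consists of distinct items, and $s_{<k}$ is its prefix of length $k-1$.

**Definition 1.** A *click model* $\mathcal M$ is a set $\Sigma$ of item types together with a set of *behaviors*. A behavior $\theta$ maps each $z\in\Sigma^m$ to a distribution $\theta(z)$ on click vectors in $\{0,1\}^m$. Its expected number of clicks is $r_\theta(z)$. By convention, every model contains the behavior that never clicks. A *user* is a behavior together with a map $\alpha:[n]\to\Sigma$.

In the adversarial environment, arbitrary users $(\theta_t,\alpha_t)$ are fixed in advance. In round $t$ the learner shows $s^t$ and observes clicks drawn from $\theta_t(\alpha_t(s^t))$. With $r_t(s)=r_{\theta_t}(\alpha_t(s))$ and $\rho\in[0,1]$, let
$$R_\rho(T)=\rho\max_s\sum_{t=1}^T r_t(s)-\mathbb E\sum_{t=1}^T r_t(s^t).$$
Let $\mathfrak R_\rho(\mathcal M,n,T)$ be its minimax value for learners that know $\mathcal M$. The adversarial PBM of Chen, Zhao and Li is the case $\Sigma=\{0,1\}^m$, where an item is clicked at position $k$ if the $k$-th bit of its type is one. In the stochastic environment the user is the same in all rounds, and we write $R(T)=R_1(T)$.

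**Definition 2.** A behavior on $\Sigma=[0,1]$ is *regular* if position $k$ is clicked with probability $\chi_k(z_{<k})z_k$, where the examination probabilities $\chi_k\in[0,1]$ satisfy:

- **(G1)** $\chi_k(z_{<k})$ is nonincreasing in $k$ for every $z$.
- **(G2)** Each $\chi_k$ is nonincreasing in each argument.
- **(G3)** $r_\theta(z)$ does not decrease if a coordinate is raised, or if $z_k\le z_l$ with $k<l$ are exchanged.

The joint law of the clicks is arbitrary. Examples are PBM, with $\chi_k=\beta_k$ nonincreasing, and the cascade model, with $\chi_k=\prod_{j<k}(1-z_j)$ and at most one click. Compared with Zoghi et al. (2017), we let examination depend on the order of the prefix, while (G3) strengthens their assumption that the sorted list is optimal.

Next we describe the instances that are hardest for an arbitrary model. The best list has one item for each index $j\in[m]$. For $j$ in a set $J$ this item is hidden among decoys, and the other items are known.

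**Definition 3.** Fix $J\subseteq[m]$.

- A *scene* $\omega=(\theta,a,\nu)$ consists of a behavior, types $a\in\Sigma^m$, and finitely supported decoy distributions $(\nu_j)_{j\in J}$ on $\Sigma$.
- A *pattern* is a map $\pi:[m]\to[m]$ that takes each value outside $J$ at most once.
- $P_\omega(\pi)$ is the click distribution when position $k$ has an independent type from $\nu_{\pi(k)}$ if $\pi(k)\in J$, and type $a_{\pi(k)}$ otherwise. Its expected number of clicks is $r_\omega(\pi)$.
- For $\pi(k)\in J$, $P_\omega(\pi,k)$ is defined in the same way, except that position $k$ has type $a_{\pi(k)}$.
- $D_\omega$ is the vector formed by all the differences $P_\omega(\pi,k)-P_\omega(\pi)$.

A *planting* is a set $J$ with a finitely supported distribution $\mu$ on scenes. Put
$$V_\rho^\Lambda=\sup_{J,\mu}\Big\{\rho\,\mathbb E_\mu r_\theta(a)-\max_\pi\mathbb E_\mu r_\omega(\pi)-\Lambda\|\mathbb E_\mu D_\omega\|_\infty\Big\},\qquad V_\rho(\mathcal M)=\inf_{\Lambda\ge1}V^\Lambda_\rho .\tag{1}$$

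Thus $V_\rho$ is the largest advantage of a hidden list whose items cannot be detected one at a time. For each $J$, (1) maximizes a concave function over a convex set whose dimension depends only on $m$. The behavior that never clicks shows that $V_\rho\ge0$.

**Notations.** Let $\rho_m=1-(1-1/m)^m$. For a regular user write $r(s)=r_\theta(\alpha(s))$, $\chi_k(s)=\chi_k(\alpha(s_{<k}))$ and
$$g_k(s,i)=\chi_k(s)\,\alpha(i)\,\mathbf 1\{i\notin s_{<k}\},$$
so that $r(s)=\sum_k g_k(s,s_k)$.

For a stochastic regular user we assume $\alpha(1)>\dots>\alpha(m)>\alpha(m+1)\ge\dots\ge\alpha(n)$. Let $\Delta_{k,i}=\alpha(k)-\alpha(i)$, let $\chi_k^*$ be $\chi_k(s)$ at $s=(1,\dots,m)$, and let $\gamma=\min_{k\le m}\chi_k^*\Delta_{k,k+1}$. We assume $\gamma>0$.

## Algorithm

A *learner* is the following instance of Tsallis-INF. At its $\tau$-th call it draws an arm $I_\tau$ from
$$x_\tau=\arg\min_{x}\ \langle x,\hat L_{\tau-1}\rangle-4\sqrt\tau\sum_j\sqrt{x(j)},$$
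where $x$ ranges over distributions on its arms and $\hat L_0=0$. After a reward $c\in\{0,1\}$ it adds $\hat\ell_\tau(j)=(1-c)\mathbf 1\{I_\tau=j\}/x_\tau(j)$ to $\hat L_{\tau-1}$.

**Algorithm 1: `PrefixINF`.** Every prefix $h$ has a *private* learner, created on first use, whose arms are the items outside $h$. Every position has a *shared* learner with arms $[n]$. Item scores and a counter $N$ start at zero. In the $u$-th *ordinary* round:

1. For $k=1,\dots,m$, let $h=s_{<k}$.
   - If $h$ has occurred in more than $u/2$ of the ordinary rounds $1,\dots,u$, its private learner draws $s_k$.
   - Otherwise the shared learner of position $k$ draws $i$. If $i\notin h$, set $s_k=i$. If $i\in h$, let $s_k$ be a highest-scoring item outside $h$.
2. Show $s$. Give the click at each position to the learner that filled it.
3. If a shared learner was called, increase $N$. If $N$ thereby reaches $nl^2$ for an integer $l$, spend the next $n$ rounds on a *sweep*: show each item once at the top and add its click to its score.

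A round costs $m$ Tsallis-INF updates, each a one-dimensional root search over $n$ weights. The algorithm needs neither $T$ nor the click model.

### Adapting to an Arbitrary Click Model

The second algorithm takes $T$, a bound $\Lambda\ge1$ and an accuracy $\delta\in(0,1)$. For each $J$, fix a finite $\delta$-net $\mathcal N_J$, in $\ell_1$ distance, of the $\ell_1$-ball of radius $\Lambda$ in the space of the vectors $D_\omega$.

A *scout* consists of a set $J$, distinct pinned items $(q_j)_{j\notin J}$, and a vector $\lambda\in\mathcal N_J$. For each $j\in J$ it keeps weights $w_j$, initially $0$ on pinned items and $1$ elsewhere. Their normalization is $x_j$. A scout has two kinds of *experiments*:

- Experiment $\pi$ fills position $k$ with an independent draw from $x_{\pi(k)}$ if $\pi(k)\in J$, and with $q_{\pi(k)}$ otherwise.
- Experiment $(\pi,k,i)$, for $\pi(k)\in J$ and $x_{\pi(k)}(i)>0$, does the same but puts $i$ at position $k$.

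If an item is repeated, a fixed list is shown instead.

Time is divided into $B$ batches of $L$ rounds, and each batch into $K$ equal blocks. There will be at most $S$ scouts, numbered in order of creation, and at most $Q$ experiments per batch. Appendix C sets these numbers. An *itinerary* names a scout number and a map $\pi:[m]\to[m]$ for every batch, with at most $m$ changes.

**Algorithm 2: `ScoutRank`.** Create a scout with $J=[m]$ for every $\lambda\in\mathcal N_{[m]}$. In each batch:

1. While some live scout has $x_j(i)>\delta$, set $w_j(i)=0$ and create its *children*, one for each $\lambda'\in\mathcal N_{J\setminus\{j\}}$. A child has set $J\setminus\{j\}$, the additional pin $q_j=i$, and fresh weights. A scout dies if some $w_j$ vanishes.
2. In each block, run every experiment of every live scout once, at uniformly random distinct rounds. Let $\hat P$ denote the resulting empirical click distributions, and $\hat r$ the mean number of clicks in an experiment $\pi$.
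3. Use the other rounds as follows. Before the *switch*, run `PrefixINF`. After it, run the experiment named by an itinerary drawn from Hedge at the start of the batch. Hedge starts at the switch and receives the rewards $\hat r$. An invalid name shows any list and has $\hat r=0$.
4. For every live scout, multiply each nonzero $w_j(i)$ by $\exp(\delta\hat g_j(i)/\Lambda^2)$, where
$$\hat g_j(i)=\sum_{(\pi,k):\,\pi(k)=j}\langle\lambda_{\pi,k},\hat P(\pi,k,i)\rangle .$$
5. If the batch earned fewer than $L(\max\hat r-3m\delta)-mQK$ clicks, switch permanently.

Step 1 makes repeated items rare. It also matches Definition 3: each index is either pinned to one item or spread over many.

## Regret Analysis

### Upper Bounds

**Theorem 1.** *If all users are regular, `PrefixINF` has $R_{1/2}(T)\le28\,m\sqrt{nT}$. If all users follow the cascade model, it has $R_{\rho_m}(T)\le55\,m\sqrt{nT}$.*

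In the first statement, the browsing behavior may change in every round along with the preferences. The proof uses three lemmas, proved in Appendices A and B.

**Lemma 1.** *A learner with at most $n$ arms is called a random number $U\le T$ of times. Suppose that the event $\{\tau\le U\}$ and the mean rewards $\mu_\tau(j)$ are determined before the $\tau$-th draw. Then, for every arm $i$,*
$$\mathrm{Reg}(i):=\mathbb E\sum_{\tau\le U}\big(\mu_\tau(i)-\mu_\tau(I_\tau)\big)\le12\,\mathbb E\sqrt{nU}.$$
*If $\mu_\tau(i)-\mu_\tau(j)=d_j>0$ for all $\tau$ and $j\ne i$, then $\mathrm{Reg}(i)\le36(1+\log T)\sum_{j\ne i}1/d_j$.*

**Lemma 2.** *Let $\mathcal H$ be a set of prefixes of equal length that together occur in $Z$ ordinary rounds. If the private learner of $h$ is called $U_h$ times, then $\sum_{h\in\mathcal H}\sqrt{U_h}\le3.5\sqrt Z$.*

**Lemma 3.** *For a regular user and any lists $s,s^*$, we have $r(s^*)\le r(s)+\sum_k g_k(s,s_k^*)$.*

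*Proof of Theorem 1.* Let $\sum'$ denote a sum over ordinary rounds, and let $g^t_k(i)$ be $g_k(s^t,i)$ for user $t$. Fix $k$ and $i$. Arm $i$ of the shared learner has mean reward at least $g_k^t(i)$. For a private learner, either arm $i$ has mean $g_k^t(i)$, or $i$ lies in its prefix and $g^t_k(i)=0$. Summing Lemma 1 over the learners of position $k$ and applying Lemma 2 gives
$$\mathbb E{\sum}'\big(g_k^t(i)-g_k^t(s_k^t)\big)\le\xi:=54\sqrt{nT}.\tag2$$

Let $s^*$ be the best list. Put $A=\mathbb E\sum' r_t(s^*)$ and $F_k=\mathbb E\sum'\sum_{j\le k}g_j^t(s_j^t)$. Sweeps occupy at most $\sqrt{nN}\le\sqrt{nT}$ rounds, so $\sum_t r_t(s^*)\le A+m\sqrt{nT}$. Lemma 3 and (2) give $A\le2F_m+m\xi$, which proves the first claim.

For cascades we use the greedy argument of Radlinski et al. A union bound gives
$$r(s^*)\le\sum_{j<k}g_j(s,s_j)+\sum_{i\in s^*}g_k(s,i).$$
By (2), $A-F_{k-1}\le m(F_k-F_{k-1}+\xi)$. Equivalently, $A-F_k\le(1-1/m)(A-F_{k-1})+\xi$. Iterating yields $\rho_mA-F_m\le m\xi$. ∎

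The stochastic analysis needs a self-bounding constraint. Comparing $s_k$ with item $k$ can give a negative gap, as Chen, Zhao and Li observed. We compare it with the best item still available, so that every gap is nonnegative.

**Lemma 4.** *Let $b_k(s)$ be the most attractive item outside $s_{<k}$. For a stochastic regular user, $(1,\dots,m)$ is optimal, and its reward $r^*$ satisfies*
$$r^*-r(s)\le\Gamma(s):=\sum_k\chi_k(s)\big(\alpha(b_k(s))-\alpha(s_k)\big).$$
*Moreover, $\Gamma(s)\ge\gamma$ for $s\ne(1,\dots,m)$.*

The proof is in Appendix B.

**Theorem 2.** *For a stochastic regular user, `PrefixINF` satisfies*
$$R(T)\le72(1+\log T)\sum_{k=1}^m\sum_{i>k}\frac1{\chi_k^*\Delta_{k,i}}+O\Big(\frac{mn^2}{\gamma^4}\Big).$$

Under PBM, the denominator contains $\beta_k$ where the bound of Chen, Zhao and Li contains $\beta_k-\beta_{k+1}$. Equal position weights are therefore allowed. The purely stochastic TopRank algorithm of Lattimore et al. avoids the factor $1/\chi^*_k$.

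*Proof.* Let $G=\mathbb E\sum'\Gamma(s^t)$, and let $M$ count the ordinary rounds with $s^t\ne(1,\dots,m)$. Lemma 4 gives $\mathbb EM\le G/\gamma$.

We first show that $N\le2M$. Consider the last ordinary round, say the $u$-th, that shows $(1,\dots,m)$ and calls a shared learner. If there is none, $N\le M$. Otherwise some prefix of this list has occurred at most $u/2$ times, so $M\ge u/2$. There are then at most $u/2\le M$ rounds of this kind, and $N\le2M$.

Now split $G$ among the learners.

*Private learners of prefixes of $(1,\dots,m)$.* They face fixed gaps $\chi_k^*\Delta_{k,i}$. By Lemma 1 they contribute at most
$$G_0=36(1+\log T)\sum_k\sum_{i>k}\frac{1}{\chi_k^*\Delta_{k,i}}.$$

*Other private learners.* Compare each with its best arm. By Lemmas 1 and 2 they contribute at most $42m\,\mathbb E\sqrt{nM}$.

*Shared learners.* Call the scores correct if they rank items $1,\dots,m$ strictly first and in this order. With correct scores, arm $1$ always shows $b_k(s)$. By Hoeffding's inequality, the scores after $l$ sweeps are incorrect with probability at most $ne^{-l\gamma^2/2}$. Before the next sweep, at most $n(2l+1)$ rounds call a shared learner. So the expected number of such rounds with incorrect scores is at most
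$$W=\sum_{l\ge0}n^2(2l+1)e^{-l\gamma^2/2}=O(n^2/\gamma^4).$$
Lemma 1 for arm $1$ bounds the contribution by $12m\,\mathbb E\sqrt{2nM}+mW$.

Adding these terms, and then accounting for the sweeps, gives
$$G\le G_0+59m\sqrt{nG/\gamma}+mW,\qquad R(T)\le G+m\sqrt{2nG/\gamma}.$$
The two square-root terms are at most $G/4+O(m^2n/\gamma)$ and $G/2+O(m^2n/\gamma)$ respectively. Hence $R(T)\le2G_0+O(m^2n/\gamma+mW)$. ∎

We now drop all assumptions on the adversarial click model.

**Theorem 3.** *For every $m$, $\Lambda\ge1$ and $\varepsilon>0$ there are $\delta$ and $C$ such that `ScoutRank` has the following properties. Write $E=Cn\log^{m+1}(n)\log(nT)$.*

*(a) For every click model, every $\rho\in[0,1]$ and every sequence of users,*
$$R_\rho(T)\le(V_\rho^\Lambda+\varepsilon)T+E .$$

*(b) For a stochastic regular user, $R(T)\le C\log(n)\,R_{\rm P}(T)+E=O(\log T)$, where $R_{\rm P}$ is the regret of `PrefixINF`.*

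The algorithm depends on neither the model nor $\rho$. For fixed $m,\Lambda,\varepsilon$, a round takes time nearly linear in $n$. The constant $C$ grows very quickly with $m$.

*Proof sketch.* The dual of (1) bounds the shortfall of a mixture of patterns by $V^\Lambda_\rho+\langle\lambda,D_\omega\rangle$. The last term is a sum of separate regrets, one for each hidden index, and Step 4 makes them small. When an item of the best list becomes heavy, a child scout pins it. This happens at most $m$ times, so some itinerary is good throughout. Appendix C gives the full proof.

### Lower Bounds

The proofs of the next two theorems are in Appendix D.

**Theorem 4.** *Let $0<\varepsilon\le1/2$, $n\ge2m/\varepsilon$ and $T\le\frac\varepsilon2\big(\frac{\varepsilon n}{2m}\big)^{\varepsilon m/3}$. For every algorithm, some sequence of regular users forces $R_{1/2+\varepsilon}(T)\ge\varepsilon T/4$.*

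The examination functions in the proof are symmetric, so these users also meet the assumptions of Zoghi et al. and Lattimore et al.

**Theorem 5.** *For every click model, $\mathfrak R_\rho(\mathcal M,n,T)\ge\big(V_\rho(\mathcal M)-2m^5T/n^2\big)T$.*

Theorems 3 and 5 together determine the minimax regret.

**Corollary 1.** *Fix $m$, a click model and $\rho$. If $n\to\infty$ and $n\log^{m+3}n\le T=o(n^2)$, then*
$$\mathfrak R_\rho(\mathcal M,n,T)=\big(V_\rho(\mathcal M)+o(1)\big)T.$$
*`ScoutRank`, with $\Lambda\to\infty$ and $\varepsilon\to0$ slowly enough, attains this value for all models and all $\rho$.*

In particular, $V_\rho>0$ rules out every bound $R_\rho=O(n^aT^b)$ with $a+2b<2$ and $a,b\ge0$, whatever its dependence on $m$. This includes $\sqrt{nT}$ and $n^{1/3}T^{2/3}$.

**Corollary 2.** *(a) $V_1(\mathcal M)=0$ if and only if every behavior is additive, that is, $r_\theta(z)=\sum_kf_k(z_k)$ for some functions $f_k$.*

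*(b) For the cascade model, $V_\rho=\max\{0,\rho-\rho_m\}$.*

So the exact $\sqrt{nT}$ guarantee for PBM extends to no nonadditive model. The cascade ratio in Theorem 1 is the best possible at that rate, for every $m$.

*Proof.* (a) For an additive behavior and the identity pattern,
$$r_\theta(a)-r_\omega(\mathrm{id})=\sum_{k\in J}\sum_{c\in\{0,1\}^m}\|c\|_1D_\omega(\mathrm{id},k,c).$$
Hence $V_1^\Lambda=0$ for $\Lambda\ge m^22^m$.

Suppose instead that $r_\theta$ is not additive. Then the effect of changing some coordinate $k$ depends on some other coordinate $l$. So there are vectors $z,z^k,z^l,z^{kl}$, obtained by making neither, one or both of two such changes, with
$$r_\theta(z)-r_\theta(z^k)-r_\theta(z^l)+r_\theta(z^{kl})\ne0.$$
Take $J=[m]$, and let every $\nu_j$ be the uniform distribution $\nu$ on the types in these vectors. Let $a$ have the law $\nu^{\otimes m}$ with masses $\eta,-\eta,-\eta,\eta$ added at the four vectors. For small $|\eta|$ this is a distribution with marginals $\nu$, so $\mathbb ED_\omega=0$. Every pattern earns $\mathbb E_{\nu^{\otimes m}}r_\theta$. For the right sign of $\eta$, the hidden list earns strictly more.

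(b) Take $J=[m]$, $\nu_j=\mathrm{Ber}(1/m)$, and let $a$ be a uniformly random standard basis vector. Then $\mathbb ED_\omega=0$, the hidden list earns $1$, and every pattern earns $\rho_m$. Thus $V_\rho\ge\rho-\rho_m$.

Cascade rewards are at most $1$, so Theorem 1 gives $\mathfrak R_\rho\le\max\{0,\rho-\rho_m\}T+55m\sqrt{nT}$. Compare this with Theorem 5 at $T=\lceil n^{3/2}\rceil$ and let $n\to\infty$. ∎

## Conclusions

Regular click models admit an efficient BOBW algorithm with the optimal adversarial ratio. For every click model, the program (1) gives the minimax regret between nearly linear and subquadratic horizons.

Two questions remain. For a specific model such as the cascade, we do not know the value at horizons between $n^2$ and $n^m$. Also, `PrefixINF` is not claimed to be optimal for each submodel, and under adversarial PBM we prove only ratio $1/2$ for it. `ScoutRank` adapts to each model, but it pays $\varepsilon T$ and large constants. It would be useful to have both advantages in one algorithm.

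## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* This is the argument of Zimmert and Seldin, written for a random number of calls. Let $\psi(x)=1-\sum_j\sqrt{x(j)}$, $\kappa_\tau=4\sqrt\tau$, and $\Phi_\tau(L)=\min_x\{\langle x,L\rangle+\kappa_\tau\psi(x)\}$. Write $y=x_\tau$. Optimality of $y$ gives
$$\Phi_\tau(\hat L_{\tau-1})\ge\Phi_{\tau-1}(\hat L_{\tau-1})+(\kappa_\tau-\kappa_{\tau-1})\psi(y),\qquad \Phi_\tau(\hat L_\tau)=\Phi_\tau(\hat L_{\tau-1})+\langle y,\hat\ell_\tau\rangle-\sigma_\tau,$$
where
$$\sigma_\tau=\max_x\Big\{\langle y-x,\hat\ell_\tau\rangle-\kappa_\tau\sum_j\frac{(\sqrt{x(j)}-\sqrt{y(j)})^2}{2\sqrt{y(j)}}\Big\}.$$
Since $\Phi_0(0)=0$ and $\Phi_U(\hat L_U)\le\hat L_U(i)$, every sample path satisfies
$$\sum_{\tau\le U}\big(\langle x_\tau,\hat\ell_\tau\rangle-\hat\ell_\tau(i)\big)\le\sum_{\tau\le U}\big(\sigma_\tau-(\kappa_\tau-\kappa_{\tau-1})\psi(x_\tau)\big).\tag3$$

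Put $Y_\tau=\sum_{j\ne i}\sqrt{x_\tau(j)/\tau}$. The penalty $-(\kappa_\tau-\kappa_{\tau-1})\psi(x_\tau)$ is at most $4Y_\tau$.

In $\sigma_\tau$ we may replace $\hat\ell_\tau(j)$ by $v_j=\hat\ell_\tau(j)-(1-c)\ge-1$, because $y-x$ sums to zero. With $e=\sqrt{y(j)}-\sqrt{x(j)}$, coordinate $j$ contributes
$$2\sqrt{y(j)}\,v_je-\Big(v_j+\frac{\kappa_\tau}{2\sqrt{y(j)}}\Big)e^2\le2\sqrt{y(j)}\,v_je-\frac{\kappa_\tau e^2}{4\sqrt{y(j)}}\le\frac{y(j)^{3/2}v_j^2}{\sqrt\tau}.$$
The conditional mean of $v_j^2$ is at most $(1-y(j))/y(j)$. So that of $\sigma_\tau$ is at most $\tau^{-1/2}\sum_j\sqrt{y(j)}(1-y(j))\le2Y_\tau$.

The event $\{\tau\le U\}$ is determined before the draw, so taking expectations in (3) gives
$$\mathrm{Reg}(i)\le6\,\mathbb E\sum_{\tau\le U}Y_\tau\le12\,\mathbb E\sqrt{nU}.$$
With fixed gaps, write $\mathrm{Reg}(i)=2\,\mathrm{Reg}(i)-\mathrm{Reg}(i)$ to obtain
$$\mathrm{Reg}(i)\le\mathbb E\sum_{\tau\le U}\sum_{j\ne i}\Big(12\sqrt{x_\tau(j)/\tau}-d_jx_\tau(j)\Big)\le\sum_{\tau\le T}\sum_{j\ne i}\frac{36}{d_j\tau}.\qquad∎$$

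*Proof of Lemma 2.* Order the prefixes with $U_h>0$ by the times $u_1<\dots<u_p$ of their last calls. Let $z_l$ count the occurrences of the $l$-th prefix up to time $u_l$, and let $Z_l=z_1+\dots+z_l$. Then $z_l>u_l/2\ge Z_l/2$, so $Z_{l-1}\le Z_l/2$. The $l$-th learner is therefore called at most $z_l\le2^{l-p}Z$ times. Finally, $\sum_{j\ge0}2^{-j/2}<3.5$. ∎

## Appendix B. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Start from the list $o=s^*$. For $k=1,\dots,m$, exchange $o_k$ with the item $s_k$ if that item lies below position $k$ in $o$ and $\alpha(s_k)\ge\alpha(o_k)$. Position $k$ does not change after step $k$.

For the final list, let $w_k=\max\{\alpha(o_k),\alpha(s_k)\}$ and $P=\{k:\alpha(o_k)>\alpha(s_k)\}$. By (G3) and then (G2),
$$r(s^*)\le r(o)\le r_\theta(w)\le\sum_{k\notin P}\chi_k(s)\alpha(s_k)+\sum_{k\in P}\chi_k(s)\alpha(o_k).\tag4$$

Fix $k\in P$ and let $i=o_k$. An item that moves up ends at a position where $o$ and $s$ agree, which is not in $P$. So $i$ never moved up, and $i=s^*_l$ for some $l\le k$. There are two cases.

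- If $i\notin s_{<l}$, then $\chi_k(s)\alpha(i)\le g_l(s,s_l^*)$ by (G1).
- If $i=s_j$ with $j<l$, then $i$ lay below position $j$ at step $j$ and was not exchanged. Hence $j\in P$, and $\chi_k(s)\alpha(i)\le\chi_j(s)\alpha(s_j)$ by (G1).

Distinct items are charged to distinct terms. The last sum in (4) is thus at most $\sum_l g_l(s,s_l^*)+\sum_{j\in P}\chi_j(s)\alpha(s_j)$, which proves the lemma. ∎

*Proof of Lemma 4.* Sorting a list and then raising its coordinates shows, by (G3), that $(1,\dots,m)$ is optimal.

Let $s^{(k)}$ be $s_{<k}$ followed by the best remaining items in order. Then $s^{(1)}=(1,\dots,m)$ and $s^{(m+1)}=s$. Let $y$ be $\alpha(s^{(k)})$ with coordinate $k$ lowered to $\alpha(s_k)$. We have $\alpha(s^{(k+1)})\ge y$ coordinatewise. By (G3) and (G2),
$$r(s^{(k+1)})\ge r_\theta(y)\ge r(s^{(k)})-\chi_k(s)\big(\alpha(b_k(s))-\alpha(s_k)\big).$$
Summing over $k$ gives the first inequality. All terms of $\Gamma(s)$ are nonnegative, and the first $k$ with $s_k\ne k$ contributes at least $\gamma$. ∎

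## Appendix C. Proof of Theorem 3

Here $O(\cdot)$ hides factors depending only on $m$ and $\Lambda$. The constants $C$ may also depend on $\delta$.

### C.1 Parameters

Let $\eta=\delta/\Lambda^2$ and suppose $B\ge\Lambda^2\delta^{-2}\log n$.

Since $|\hat g_j|\le\Lambda$, a nonzero weight is at least $e^{-\eta\Lambda B}$. After $p$ removals from $w_j$, its total weight is at most $ne^{\eta\Lambda B}(1-\delta)^p$. So there are at most $1+(\log n+2\eta\Lambda B)/\delta\le4B$ removals from each $w_j$.

Each generation of scouts shrinks $J$ by one. Hence there are at most $S=C_0B^m$ scouts, where the integer $C_0$ depends only on $m,\Lambda,\delta$. There are at most $Q=Sm^m(1+mn)$ experiments per batch and at most $H=(BSm^m)^{m+1}$ itineraries.

With rewards in $[0,m]$, suitably tuned Hedge has regret at most $m\sqrt{B\log H}$ on every reward sequence of length at most $B$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). Let $B$ be the least integer with
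$$B\ge\Lambda^2\delta^{-2}\log n\qquad\text{and}\qquad m\sqrt{B\log H}\le\delta B.$$
Then $B\le C\log n$. Set
$$K=\lceil4^m\delta^{-2}\log(2^{m+1}BQT)\rceil,\qquad L=K\lfloor T/(BK)\rfloor.$$
We have $BQK\le Cn\log^{m+1}(n)\log(nT)$. If $T<BQK$, the algorithm plays arbitrarily and both claims are trivial. Otherwise every block has room for its experiments. The fewer than $BK$ leftover rounds are played arbitrarily and cost at most $mBK$.

### C.2 Estimates

Given the history before a batch, the $K$ outcomes of one experiment are independent. The mean of $\hat P$ is the batch average of that experiment's click distribution. By Hoeffding's inequality, with probability at least $1-1/T$, every $\hat P$ in every batch is within $\ell_1$ distance $\delta$ of its mean. Call this event $\mathcal E$.

The *ideal* law of an experiment applies $\theta_t$ to the types of the drawn items, even if an item is repeated. After Step 1 all $x_j(i)\le\delta$, so a repeat has probability at most $\binom m2\delta$. On $\mathcal E$, each $\hat P$ is therefore within $\ell_1$ distance $m^2\delta$ of the batch average of the ideal law.

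### C.3 Certificates

Fix the model and $\rho$. For each $J$, consider the closed convex hull of the vectors
$$\big((\rho r_\theta(a)-r_\omega(\pi))_\pi,\ D_\omega\big).$$
It is compact and finite-dimensional. By (1), each of its points $(y,D)$ satisfies
$$\min_{p,\ \|\lambda\|_1\le\Lambda}\big\{\langle p,y\rangle-\langle\lambda,D\rangle\big\}\le V^\Lambda_\rho,$$
where $p$ ranges over distributions on patterns. The minimax theorem gives one pair $(p,\lambda)$ that works for all points. Since $\|D_\omega\|_\infty\le1$, rounding $\lambda$ to the net costs at most $\delta$. We obtain $p_J$ and $\lambda_J\in\mathcal N_J$ such that every scene satisfies
$$\rho\,r_\theta(a)\le\sum_\pi p_J(\pi)r_\omega(\pi)+V_\rho^\Lambda+\delta+\langle\lambda_J,D_\omega\rangle.\tag5$$

### C.4 A good itinerary

Let $s^*$ be the best list. Call the initial scout with vector $\lambda_{[m]}$ *faithful*. When the faithful scout removes $s_j^*$ from $w_j$, the title passes to its child with pin $q_j=s_j^*$ and vector $\lambda_{J\setminus\{j\}}$.

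The faithful scout always has $q_j=s_j^*$ for $j\notin J$ and $w_j(s_j^*)>0$ for $j\in J$. In particular, it is alive. The title passes at most $m$ times.

Let $I$ be the interval of batches in which one scout is faithful. It begins with that scout's creation. By Hoeffding's lemma, Step 4 raises $\log\sum_iw_j(i)$ by at most $\eta\langle x_j,\hat g_j\rangle+\eta^2\Lambda^2/2$, and removals only lower it. Comparing with the weight of $s_j^*$ gives
$$\sum_{I}\big(\hat g_j(s_j^*)-\langle x_j,\hat g_j\rangle\big)\le\frac{\log n}\eta+\frac{\eta\Lambda^2B}2\le2\delta B.\tag6$$

For a round $t$ in these batches, let $\omega_t$ be the scene with behavior $\theta_t$, types $a=\alpha_t(s^*)$, and $\nu_j$ equal to the law of $\alpha_t(i)$ for $i\sim x_j$. The ideal laws are as follows.

- Experiment $\pi$ has ideal law $P_{\omega_t}(\pi)$.
- Experiment $(\pi,k,i)$, averaged over $i\sim x_{\pi(k)}$, also has ideal law $P_{\omega_t}(\pi)$.
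- Experiment $(\pi,k,s^*_{\pi(k)})$ has ideal law $P_{\omega_t}(\pi,k)$.

On $\mathcal E$, the batch average of $\langle\lambda_J,D_{\omega_t}\rangle$ is thus within $2\Lambda m^2\delta$ of $\sum_{j\in J}(\hat g_j(s_j^*)-\langle x_j,\hat g_j\rangle)$. The batch average of $r_{\omega_t}(\pi)$ is within $m^3\delta$ of the corresponding $\hat r$.

Sum (5) over the rounds of $I$, apply (6), and replace $p_J$ by the best single pattern on $I$. Joining the at most $m+1$ intervals gives an itinerary $\iota$ with
$$L\sum_{\text{batches}}\hat r(\iota)\ge\rho\sum_{t\le BL}r_t(s^*)-\big(V_\rho^\Lambda+O(\delta)\big)T\qquad\text{on }\mathcal E.\tag7$$

### C.5 The adversarial bound

For a batch that starts before the switch, let $Y$ be its realized number of clicks. For a later batch, let $Y$ be its expected number of clicks given the preceding batches. The mode is known when a batch starts, so $\mathbb E\sum Y$ is the algorithm's expected reward over all batches.

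A batch of the first kind has $Y\ge L(\hat r(\iota)-3m\delta)-mQK$ by Step 5, unless it triggers the switch. The triggering batch loses at most $mL\le m\delta T$.

On $\mathcal E$, a later batch has $Y\ge L(\bar r-m\delta)-mQK$, where $\bar r$ is the Hedge average of $\hat r$. Over these batches, $\sum\bar r\ge\sum\hat r(\iota)-\delta B$.

The complement of $\mathcal E$ costs at most $m$ in expectation. With (7), we conclude that
$$R_\rho(T)\le\big(V_\rho^\Lambda+O(\delta)\big)T+O(BQK).$$
Choosing $\delta$ small enough proves (a).

### C.6 The stochastic bound

On $\mathcal E$, every $\hat r$ is at most $r^*+m\delta$. Suppose a batch triggers the switch. Then the $L'\ge L-QK$ rounds given to `PrefixINF` in that batch earned fewer than $L'r^*-2m\delta L$ clicks. At least one of the following must have happened.

- The clicks fell more than $m\delta L$ below the sum of their conditional means. By the Azuma–Hoeffding inequality, this happens in some batch with probability at most $Be^{-2\delta^2L}\le1/T$.
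- The nonnegative terms $r^*-r(s^t)$ over the rounds of `PrefixINF` sum to more than $m\delta L$. These rounds form an initial part of an uninterrupted run of that algorithm. Markov's inequality bounds the probability by $R_{\rm P}(T)/(m\delta L)$.

A switch costs at most $mT$, and $T\le2BL$. Therefore
$$R(T)\le(1+2B/\delta)R_{\rm P}(T)+O(BQK),$$
which proves (b). ∎

## Appendix D. Lower Bounds

Both proofs draw the sequence of users at random. Some fixed sequence has at least the average regret.

### D.1 Proof of Theorem 4

Let $h=\lfloor m/2\rfloor$ and $d=\lfloor\varepsilon h\rfloor$. Call positions $1,\dots,h$ the first page and $h+1,\dots,2h$ the second page. We use two behaviors. Both click at most once, have $\chi_k=1/h$ on the first page, and have $\chi_k=0$ for $k>2h$.

The first behavior ignores the second page. It is a PBM, so it is regular.

For the second behavior, let $A_j\sim\mathrm{Ber}(z_j)$ be independent and let $N_k=A_1+\dots+A_k$. On the second page set $\chi_k=\frac1h\mathbb P(N_{k-1}<h-d)$. Conditions (G1) and (G2) are immediate, and
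$$r_\theta(z)=\tfrac1h\,\mathbb E\max\{N_h,\min\{N_{2h},h-d\}\}\le1 .$$
In particular, a law with at most one click exists. The maximum does not decrease when some $A_j$ is raised, or when a $1$ is exchanged with a $0$ above it. Since $r_\theta$ is multilinear, (G3) follows.

Draw a uniformly random set $\mathcal S$ of $h$ items. In each round, independently and with equal probabilities, the user has either the first behavior and $\alpha=\mathbf 1_{\mathcal S}$, or the second behavior and $\alpha=1-\mathbf 1_{\mathcal S}$.

A list with $\mathcal S$ on its first page earns $1-d/(2h)\ge1-\varepsilon/2$ per round.

Call a list *revealing* if its first page contains more than $d$ items of $\mathcal S$. For any other list, the second page is never examined, and each position of the first page is clicked with probability $1/(2h)$. There is at most one click, so this determines the whole feedback law, which does not depend on $\mathcal S$. Such a list earns $1/2$.

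A fixed list is revealing with probability at most
$$\binom h{d+1}\Big(\frac hn\Big)^{d+1}\le\Big(\frac{eh}{\varepsilon n}\Big)^{d+1}\le\Big(\frac{2m}{\varepsilon n}\Big)^{\varepsilon m/3}\le\frac{\varepsilon}{2T}.$$
Until its first revealing list, the learner's run can be coupled with a run that is independent of $\mathcal S$. So it shows a revealing list with probability at most $\varepsilon/2$, and its expected reward is at most $T/2+\varepsilon T/4$. The theorem follows from
$$(\tfrac12+\varepsilon)(1-\tfrac\varepsilon2)\ge\tfrac12+\tfrac\varepsilon2.\qquad∎$$

### D.2 Proof of Theorem 5

If $V_\rho=0$, users who never click prove the claim. Otherwise take $\Lambda$ large, and a planting whose value in (1) is at least $V_\rho-1/\Lambda>0$. Positivity forces $v:=\|\mathbb E_\mu D_\omega\|_\infty\le m/\Lambda$. It also forces $J\ne\emptyset$, because for $J=\emptyset$ the identity pattern earns $\mathbb E_\mu r_\theta(a)$.

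Partition the items into groups $\mathcal G_1,\dots,\mathcal G_m$. Group $j$ is a singleton for $j\notin J$, and has at least $\lfloor n/m\rfloor\ge n/(2m)$ items for $j\in J$. Choose $s_j^*$ uniformly and independently from $\mathcal G_j$, and call it *hidden* if $j\in J$.

In each round, draw an independent scene from $\mu$ and use its behavior. Give $s_j^*$ the type $a_j$, and give the other items of $\mathcal G_j$ independent types from $\nu_j$. The list $s^*$ earns $\mathbb E_\mu r_\theta(a)$ per round.

Every list $s$ defines a pattern $\pi_s$ through $s_k\in\mathcal G_{\pi_s(k)}$. Given $s^*$, its click law is $\mathbb E_\mu P_\omega(\pi_s)$ if it contains no hidden item. If it contains exactly one, at position $k$, the law is $\mathbb E_\mu P_\omega(\pi_s,k)$. These two laws are within total variation distance $2^mv$.

Consider a reference run in which every list $s$ receives clicks from $\mathbb E_\mu P_\omega(\pi_s)$. This run is independent of $s^*$ and earns at most $T\max_\pi\mathbb E_\mu r_\omega(\pi)$ in expectation. Each of its lists contains two hidden items with probability at most $\binom m2(2m/n)^2\le2m^4/n^2$.

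The real and reference runs can therefore be coupled to agree except with probability $T(2^mv+2m^4/n^2)$. Total clicks lie in $[0,mT]$, so
$$\mathfrak R_\rho(\mathcal M,n,T)\ge\Big(V_\rho-\frac1\Lambda\Big)T-mT^2\Big(\frac{2^mm}\Lambda+\frac{2m^4}{n^2}\Big).$$
Letting $\Lambda\to\infty$ completes the proof. ∎
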